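\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A Critical Scale of Neural Noise for Extensive Associative Memory\\ under Weak Synaptic Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Memories are held in synapses that never stop fluctuating. Kurikawa and Kaneko recently argued, from a mean-field theory of one memory, that stability under such fluctuations requires fast neural noise during learning. We prove a quantitative form of this claim for $\alpha N$ random memories in a fully connected network of $N$ threshold neurons, at every load $0<\alpha<2$. The model is an adiabatic version of their error-corrective rule, with interleaved patterns, clamped presynaptic activity and linear synaptic decay. For $N\to\infty$, weak synaptic noise $D_s$, and neural noise $D_n$ at most a fixed power of $D_s$, stability sets in at $D_n$ of order $D_*=D_s^2\log^2(1/D_s)$. Below $(\pi/2-\varepsilon)D_*$, almost every memory repels all nearby states. Above a constant multiple of $D_*$, every memory corrects arbitrary errors on a small positive fraction of the neurons, up to a much smaller residual. In this phase the largest tolerable random synaptic perturbation is $[D_n\log(D_n/D_*)/\log(1/D_s)]^{1/2}$, up to constant factors. The recall dynamics is controlled without any mean-field approximation.
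\end{abstract}

\maketitle

Neural circuits are noisy on two widely separated timescales. Firing varies from one millisecond to the next \cite{Faisal}, and synapses change spontaneously over hours and days \cite{Kasai}. Kurikawa and Kaneko \cite{KK} proposed that the first kind of noise protects memory from the second. In their adiabatic mean-field (AMF) theory of a single memory, neural noise during learning moves the stability factors away from zero, and the tolerable synaptic perturbation grows as $p_c\propto D_n^{1/2}$. They concluded that neural noise is indispensable. Their results for several memories are numerical. This leaves open whether neural noise is really needed when many memories share the same synapses and, if so, how much.

Training with noise has long been known to increase stability margins \cite{GSW,WS,BV}, and response variability can offset synaptic corruption \cite{BS}. Random patterns can be made fixed points up to the load $\alpha=2$ \cite{Cover,Gardner,ST}, but this says nothing about whether they attract. The link between margins and attraction has been studied through the first step of recall \cite{KA,KNM}, in highly diluted networks \cite{Gardner89}, and recently through Jacobian spectra of graded networks \cite{CL}. Rigorous error-correction results at extensive load go back to Refs.~\cite{Newman,KP}, which use the explicit Hebbian matrix at small $\alpha$. An error-corrective rule gives no formula for the matrix, and its rows are dependent, because the target of each neuron is an input to all the others. None of these works locates the boundary of stability in the plane of the two noise intensities.

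Here we locate this boundary up to a constant factor, for the model below, in the weak-noise regime and at every load $\alpha<2$. We also determine the order of $p_c$. Both attraction and repulsion are proved for all states near a memory at once, so the bounds can be iterated along any recall trajectory.

We consider $N$ neurons and $P=\lfloor\alpha N\rfloor$ independent uniform patterns $\xi^\mu\in\{-1,1\}^N$. During learning, a neuron with local field $h$ outputs $\sgn(h+\sqrt{D_n}\,\mathsf g)$, where $\mathsf g$ is a standard Gaussian variable. This noise is fast, so the synapses feel only the mean response
\[
f(h)=\operatorname{erf}\big(h/\sqrt{2D_n}\big),
\]
with $f=\sgn$ for $D_n=0$. We set $J_{ii}=0$, and for $i\ne j$
\begin{equation}
dJ_{ij}=\Big[\frac1N\sum_{\mu=1}^P\Big(\xi_i^\mu-f\big((J\xi^\mu)_i\big)\Big)\xi_j^\mu-D_sJ_{ij}\Big]dt+\sqrt{\frac{2D_s}{N}}\,dB_{ij},
\label{eq:learn}
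\end{equation}
where the $B_{ij}$ are independent Brownian motions. The first term is the error-corrective Hebbian term of Ref.~\cite{KK}, with the patterns interleaved, presynaptic activity clamped to them, and no separate input vector. The second is the homeostatic term with its coefficient frozen at the value that balances synaptic diffusion at unit row norm. For one pattern and $N\to\infty$, Eq.~\eqref{eq:learn} gives the AMF equation of Ref.~\cite{KK} with $m=1$, $\Sigma^2=D_n$ and $\gamma=D'=D_s$. The AMF diffusion constant $D'$ also has a term proportional to $D_n$. We omit it; near the threshold found below, $D_n\ll D_s$.

To test recall, we draw $J$ from the stationary state of Eq.~\eqref{eq:learn}, freeze it, and switch off the noise. As in Ref.~\cite{KK}, we add independent perturbations $\Delta J_{ij}\sim\mathcal N(0,p^2/N)$ for $i\neq j$. The state is then updated in parallel by
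\[
\Phi(x)_i=\sgn\big(((J+\Delta J)x)_i\big).
\]
Let $d(x,\xi)$ be the fraction of neurons on which $x$ and $\xi$ differ. The relevant scales are
\begin{equation}
L=\log\frac1{D_s},\qquad D_*=D_s^2L^2,\qquad p_*=\sqrt{\frac{D_n\log(D_n/D_*)}{L}}\quad(D_n>D_*).
\end{equation}
``With high probability'' means with probability tending to one as $N\to\infty$, all other parameters being fixed.

\begin{theorem}\label{thm}
Fix $\alpha\in(0,2)$, $a\in(0,1]$ and $\varepsilon\in(0,1)$. There are an absolute constant $k\ge2$, a radius $\rho>0$ depending only on $\alpha$, and positive constants $c_0,C_0,D_0$ depending only on $\alpha,a,\varepsilon$, such that the following holds for $0<D_s<D_0$, $0\le D_n\le D_s^a$ and $0\le p\le1$.

(i) \emph{Attraction.} Suppose that $D_n\ge C_0D_*$ and $p\le c_0p_*$. Put $r=D_s^k$. With high probability, for every $\mu$ and every $x$ with $d(x,\xi^\mu)\le r$,
\begin{equation}
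d(\Phi(x),\xi^\mu)\le\tfrac14 d(x,\xi^\mu)+\tfrac12r^2 .
\label{eq:attract}
\end{equation}

(ii) \emph{Repulsion.} Suppose either that $D_n\le(\pi/2-\varepsilon)D_*$, or that $D_n\ge2D_*$ and $p\ge C_0p_*$. For each fixed $\mu$, with high probability, every $x$ with $d(x,\xi^\mu)\le\rho$ satisfies
\begin{equation}
d(\Phi(x),\xi^\mu)\ge2\max\{d(x,\xi^\mu),\,D_s^2\}.
\label{eq:repel}
\end{equation}
\end{theorem}

In case (i), an adversary who knows all the synapses may corrupt any $rN$ neurons of any memory. After $O(L)$ updates at most $r^2N$ errors remain, and this stays true forever. In case (ii), which by symmetry covers all but $o(N)$ memories, every trajectory leaves the ball of radius $\rho$ within $O(L)$ updates. That ball therefore contains no fixed point and no cycle. Its radius does not shrink with $D_s$, so at $D_n=0$ weakening the synaptic noise does not help. The range $\alpha<2$ in (i) cannot be extended past $2$ by any learning rule (Appendix 3).

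For $D_n\ge C_0D_*$, let $p_c$ be the supremum of the $p\le1$ for which the conclusion of (i) holds. The two parts together give
\begin{equation}
c_0\,p_*\le p_c\le C_0\,p_* .
\end{equation}
If $D_n=D_s^\gamma$ with fixed $\gamma\in(0,2)$, then $p_c$ is of order $D_n^{1/2}$. This proves the square-root law of Ref.~\cite{KK} at extensive load in the present model. Closer to $D_*$ the law acquires a logarithmic correction, and below $(\pi/2-\varepsilon)D_*$ recall fails even at $p=0$.

To explain the mechanism, we write
\[
\sigma=\sqrt{D_n},\quad \Lambda=1/D_s,\quad A_{\mu j}=\xi^\mu_j/\sqrt N,\quad w_i=\sqrt N\,(J_{ij})_j .
\]
The stability factors are $s_i^\mu=\xi_i^\mu(Aw_i)_\mu$. Equation~\eqref{eq:learn} is a Langevin equation for each row. Given the patterns, the stationary rows are independent, with laws
\begin{equation}
\pi_i(dw)\propto\exp\Big(-\frac{|w|^2}2-\sum_\mu V\big(\xi_i^\mu(Aw)_\mu\big)\Big)dw,\qquad V(s)=2\Lambda\,\E(\sigma\mathsf g-s)_+ ,
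\label{eq:gibbs}
\end{equation}
on the space of vectors whose $i$th coordinate is zero. The potential $V$ is nonnegative, decreasing and convex, with $V'=-\Lambda(1-f)$.

The scale $D_*$ can be guessed as follows. Errors on a fraction $\delta$ of the neurons shift the fields by about $\sqrt\delta$. If the stability factors have positive density at zero, one update turns $\delta$ into a quantity of order $\sqrt\delta$, as is familiar from one-step calculations \cite{KA,KNM}. Neural noise depletes this density over a window of width about $\sigma$, by a factor that is $e^{-V(0)}=\exp(-\sqrt{2/\pi}\,\sigma/D_s)$ at its inner edge. To stop the growth of errors before $\sqrt\delta$ exceeds the window, this factor must be below roughly $\sigma$. The resulting condition is $D_n\gtrsim(\pi/2)D_*$.

This reasoning treats the errors as independent of the synapses, which is false after the first update. The proof replaces it by two estimates. The first says that synaptic noise spreads a row by an amount of order one in the directions relevant to recall, however steep $V$ is. Let $\pi_i^\mu$ be the cavity law obtained by deleting pattern $\mu$ from Eq.~\eqref{eq:gibbs}, and let $\bar w_i^\mu$ be its mean. For $i\notin T\subset\{1,\dots,N\}$, let $E_T$ be the span of the restrictions of $\xi^\mu$ to $T$ and to the complement of $T\cup\{i\}$.

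\begin{proposition}\label{prop:cavity}
Let $0<\alpha<2$, let $D_s$ be small enough in terms of $\alpha$ and $a$, and let $0\le D_n\le D_s^a$. There are events $\mathcal G$ and ``$i$ is regular'', determined by the patterns and each of high probability, on whose intersection the following holds for large $N$. For every $\mu$, $|\bar w_i^\mu|^2\le CN$. For every $T\not\ni i$ with $|T|\le cN$, the projection of $w-\bar w_i^\mu$ onto $E_T$ has, under $\pi_i^\mu$, a density of at least $c\,e^{-C|y|^2}$ at all $|y|\le N^{1/4}$. The positive constants $c,C$ depend only on $\alpha$.
\end{proposition}

The second estimate says that no small group of neurons is strongly coupled to another small group. We write $\|\cdot\|$ for the operator norm and $J_{S,T}$ for the submatrix with rows $S$ and columns $T$.

\begin{proposition}\label{prop:blocks}
There is an absolute constant $k_0\ge1$ such that, for $P\le2N$, $\Lambda\ge2$, $0<\sigma\le1$ and $K_0=(\Lambda/\sigma)^{k_0}$, the stationary matrix has the following properties.

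(a) For large $N$, $\E\|J\|\le K_0$. For each fixed $\delta\in(0,1]$, with high probability,
\[
\|J_{S,T}\|\le K_0\sqrt{\delta\log(e/\delta)}\qquad\text{for all }|S|,|T|\le\delta N .
\]

(b) Fix $\theta\ge0$ and $t>0$, and put $F_\mu=\big(N^{-1}\sum_i(|V'(s_i^\mu)|-\theta)_+^2\big)^{1/2}$. With high probability, $F_\mu\le\E F_\mu+t$ for all $\mu$.
\end{proposition}

Up to the factor $K_0$, the bound in (a) is the one obeyed by a matrix of independent Gaussian entries. It holds although the rows of $J$ are coupled nonlinearly through the patterns. We prove it by bounding the sensitivity of the network to the pattern bits in terms of its own operator norm. Concentration of measure then bounds the norm of a small fraction of the rows by a constant plus a small multiple of itself. The passage from small blocks to error correction is in the spirit of Ref.~\cite{KP}.

In summary, neural noise is necessary for stable memory in this model, and a very small amount is sufficient: the critical intensity is quadratic in the synaptic noise, up to logarithms. Above it, a local rule with no prescribed margin produces error-correcting memories at any load below the Cover--Gardner limit.

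Several questions remain. We have not closed the window between $(\pi/2)D_*$ and $C_0D_*$, and the radius $D_s^k$ is surely not optimal. A finite neural gain, or the fluctuations that an unclamped network generates during learning, would also blur the response $f$, and might substitute for injected noise. Neither is covered here. Nor is the sequential protocol simulated in Ref.~\cite{KK}, in which old patterns are never shown again.

\clearpage
\section*{End matter}

Throughout, $N$ is large in terms of all other parameters. The positive constants $c,C$ depend only on $\alpha$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_q$ for the $\ell^q$ norm, and $\|\cdot\|_F$ for the Frobenius norm.

\subsection*{Appendix 1: Cavity Distribution of the Stability Factors}

In this appendix we prove Proposition~\ref{prop:cavity}. We use four known facts.

\emph{(F1) Brascamp--Lieb \cite{BL}.} If $\pi\propto e^{-H}$ and $H-|w|^2/2$ is convex, then the covariance of $\pi$ is at most $I$. Applying this to the exponential tilts of $\pi$ gives $\langle e^{\theta\cdot(w-\langle w\rangle)}\rangle_\pi\le e^{|\theta|^2/2}$. By Jensen's inequality, the mean of any probability measure bounded by $e^M\pi$ is therefore within $\sqrt{2M}$ of the mean of $\pi$.

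\emph{(F2) Random sign matrices \cite{Vershynin,BLM}.} For $P\le2N$, $\Prob(\|A\|>3)\le e^{-cN}$ with $c$ absolute. There is an absolute $\delta_0\in(0,0.01)$ such that, with high probability,
\[
\|A_RA_R^{\mathsf T}-I\|\le0.01,\qquad\|A_{R,T}\|\le0.01
\]
for all sets $R$ of rows and $T$ of columns of size at most $\delta_0N$. Let $\mathcal G$ be the event that these bounds hold and $\|A\|\le3$.

\emph{(F3) Gardner volume \cite[Theorem 3]{ST}.} If $\kappa>0$ and $\alpha\,\E(\mathsf g+\kappa)_+^2<1$, then with high probability the set of points on the sphere of radius $\sqrt N$ that have margin $\kappa$ on $\alpha N$ random sign patterns has relative volume at least $e^{-CN}$. Such a $\kappa$ exists because $\alpha<2$. Hence there are $\kappa_1\in(0,1)$ and $C_1$, depending only on $\alpha$, such that with high probability the set $\{w:\xi_i^\nu(Aw)_\nu\ge\kappa_1\ \forall\nu\}$ has standard Gaussian measure at least $e^{-C_1N}$. In that case we call $i$ \emph{regular}.

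\emph{(F4) Fradelizi \cite{Fradelizi}.} A log-concave density on $\mathbb R^n$ is, at its mean, at least $e^{-n}$ times its supremum.

\emph{Step 1: few constraints are nearly marginal.} Fix $i,\mu,T$ with $|T|\le\delta_0N/2$, and write $\pi=\pi_i^\mu$ and $\bar w=\bar w_i^\mu$. Let $\tilde A$ be the matrix that maps $w$ to its stability factors $s=(s_\nu)_{\nu\ne\mu}$. On $\mathcal G$, for $|R|\le3\delta_0N/4$ and unit $v\in E_T$,
\begin{equation}
\tilde A_R\tilde A_R^{\mathsf T}\succeq\tfrac12I,\qquad|\tilde A_Rv|\le0.03 .
\label{eq:rip}
\end{equation}
The first bound holds because deleting column $i$ changes $A_RA_R^{\mathsf T}$ by at most $\delta_0$ in norm. For the second, (F2) gives $|A_R\xi^\mu|\le0.01\sqrt N$ and $\|A_{R,T\cup\{i\}}\|\le0.01$. The normalized spanning vectors of $E_T$, which are orthogonal, thus have images of norm at most $0.01$ and $0.02$.

For small $D_s$ we have $V(\kappa_1)\le1$. Since $i$ is regular, $\pi$ is bounded by $e^{(C_1+2)N}$ times the Gaussian measure. Now (F1) gives $|\bar w|^2\le CN$.

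Let $\mathcal B$ be the set of $w$ for which $|s_\nu|\le2\tau$ holds for at least $\delta_0N/2$ indices. By Eq.~\eqref{eq:rip}, its Gaussian measure is at most $2^P(4\tau)^{\delta_0N/2}$ for $\tau<1/4$. Fix $\tau=\tau(\alpha)$ so small that $\pi(\mathcal B)\le e^{-N}$. For $|\theta|\le\sqrt N/2$, let $\pi_\theta\propto e^{\theta\cdot w}\pi$. Cauchy--Schwarz and (F1) give
\[
\pi_\theta(\mathcal B)\le e^{-N/2+|\theta|^2}\le e^{-N/4}.
\]
Put $\chi(w)=(1-\dist(w,\mathcal B^c))_+$. Wherever $\chi>0$, the set $R=\{\nu:|s_\nu|\le\tau\}$ has at most $\delta_0N/2+9/\tau^2$ elements, so Eq.~\eqref{eq:rip} applies to it.

\emph{Step 2: a lower bound on the variance.} We show that $\operatorname{Var}_{\pi_\theta}(v\cdot w)\ge c$ for unit $v\in E_T$. The idea is to move $w$ along $v$ while nearly preserving the marginal constraints, using weights like those of interior-point methods \cite{Dikin}.

Assume first that $\sigma>0$. Since $\sigma\le D_s^{a/2}$, for small $D_s$ we have $V''(s)\le1$ whenever $|s|\ge\tau/2$. Define
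\[
G(s)=\Big(\frac{\tau/200}{\vartheta+(|s|-\tau/2)_+}\Big)^2,
\]
with $\vartheta>0$ so small that $V''\le1+G$ everywhere. Whatever $\vartheta$ is, $|G'|G^{-3/2}\le400/\tau$, and $G^{1/2}\le0.01$ for $|s|>\tau$. Set
\[
\mathsf G=\diag(G(s_\nu)),\qquad M=I+\tilde A^{\mathsf T}\mathsf G\tilde A,\qquad X=M^{-1}v,\qquad\lambda=\mathsf G\tilde AX .
\]
Then $v-X=\tilde A^{\mathsf T}\lambda$ has norm at most $1$, and
\[
|X|^2+|\mathsf G^{1/2}\tilde AX|^2=X\cdot MX=v\cdot X\le1 .
\]
It follows that $|\lambda_{R^c}|\le0.01$, and hence $|\tilde A_R^{\mathsf T}\lambda_R|\le1.03$. Where $\chi>0$, Eq.~\eqref{eq:rip} now yields $|\lambda_R|\le2$ and
\[
v\cdot X=1-(\tilde Av)\cdot\lambda\ge1-0.06-0.03>0.9 .
\]
The Jacobian of $X$ is
\[
\nabla X=-M^{-1}\tilde A^{\mathsf T}\mathsf G^{1/2}\,\diag\big(G'(s_\nu)G(s_\nu)^{-3/2}\lambda_\nu\big)\,\tilde A .
\]
Since $\|M^{-1}\tilde A^{\mathsf T}\mathsf G^{1/2}\|\le1$, the bounded Lipschitz field $Y=\chi X$ satisfies $\|\nabla Y\|_F\le C$ almost everywhere.

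Write $\pi_\theta\propto e^{-H}$, so that $\nabla^2H\preceq10M$. Put $\mathcal DY=Y\cdot\nabla H-\operatorname{div}Y$. Integration by parts under $\pi_\theta$ gives
\[
\big\langle v\cdot(w-\langle w\rangle)\,\mathcal DY\big\rangle=\langle v\cdot Y\rangle\ge\tfrac12,\qquad
\langle(\mathcal DY)^2\rangle=\big\langle\operatorname{tr}((\nabla Y)^2)+Y\cdot\nabla^2H\,Y\big\rangle\le C .
\]
Cauchy--Schwarz proves the variance bound. Neither the constants nor the required size of $N$ depend on $\sigma$, so the bound extends to $\sigma=0$ by dominated convergence.

\emph{Step 3: from the variance to the density.} For $\theta\in E_T$, let $\Psi(\theta)=\log\langle e^{\theta\cdot(w-\bar w)}\rangle_\pi$. Step 2 gives $\Psi(\theta)\ge c|\theta|^2$ on the ball $|\theta|\le\sqrt N/2$. If $|y|\le N^{1/4}$, the maximum of $\theta\cdot y-\Psi(\theta)$ over this ball is at most $C|y|^2$ and is attained at an interior point $\theta$. Under $\pi_\theta$, the projection of $w-\bar w$ is log-concave, has mean $y$, and has covariance at most $I$. By Chebyshev's inequality and (F4), its density at $y$ is at least an absolute constant. Undoing the tilt multiplies this density by $e^{\Psi(\theta)-\theta\cdot y}\ge e^{-C|y|^2}$. \qed

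\subsection*{Appendix 2: Small Blocks of the Learned Connectivity}

In this appendix we prove Proposition~\ref{prop:blocks}. The letter $K$ denotes $\Lambda/\sigma$ raised to an absolute power, which may increase from line to line.

\emph{Step 1: setup.} Measure time in units of $1/D_s$. Let $\Pi_i$ set the $i$th coordinate to zero, and let $y_i=(\xi_i^\mu)_\mu$. Then
\begin{equation}
dw_i=(\Pi_iA^{\mathsf T}b_i-w_i)\,dt+\sqrt2\,\Pi_i\,dB_i,\qquad b_i=\Lambda\big(y_i-f(Aw_i)\big).
\label{eq:row}
\end{equation}
Note that $|b_{i\mu}|=|V'(s_i^\mu)|\le2\Lambda$. Write $(\mathcal Ig)(t)=\int_0^te^{-(t-t')}g(t')\,dt'$. Since $f$ is increasing, the flow contracts at rate $1$. Thus, if a path $\tilde w$ has the same initial value and noise as $w$, and solves the same equation up to a residual force $\mathcal R$, then
\begin{equation}
|\tilde w-w|\le\mathcal I|\mathcal R| .
\label{eq:contract}
\end{equation}

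We start from $w_i(0)=0$ and consider $t\in[0,N]$. At time $N$ the solution is exponentially close, in mean square, to a stationary solution with the same noise. It therefore suffices to prove the proposition at time $N$.

Let $z_i=(w_i,b_i)\in\mathbb R^{N+P}$, and let $Z(t)$ be the matrix with rows $z_i(t)/\sqrt N$. Its first $N$ columns form $J(t)$. For a set $S$ of rows, put
\[
m_S=1+\max_{t\le N}\|Z_S(t)\| .
\]
For $e=(\mu,j)$, let $\Delta_e$ denote the change caused by flipping the bit $\xi_j^\mu$, with the Brownian paths fixed. For row $j$ this is a \emph{target flip}. For every other row it is an \emph{input flip}.

\emph{Step 2: delocalization.} We compare the dynamics with leave-one-out dynamics, a device also used in Refs.~\cite{ElKaroui,Ma}.

\begin{lemma}\label{lem:deloc}
Let $\eta$ be a fixed negative power of $\Lambda/\sigma$. There is an event $\Omega$ with $\Prob(\Omega^c)\le e^{-N/K}$ on which $\|A\|\le3$ and, for all $i,\mu$ and $t\le N$:

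(a) $|w_i(t)|\le K\sqrt N$, with $K$ independent of $\eta$, and $|w_i(t)|_\infty\le\eta\sqrt N/3$;

(b) the vector $\big((A\Delta_{(\mu,i)}w_i(t))_\nu\big)_{\nu\ne\mu}$ equals $q'+q''$ with $|q'|_\infty\le K/\sqrt N$ and $|q''|\le\eta$.
\end{lemma}

\begin{proof}
Drop the index $i$, and let $\eta'$ be $\eta$ divided by a sufficiently large power of $\Lambda/\sigma$. We use Talagrand's inequality \cite{BLM}: a convex $l$-Lipschitz function of independent signs exceeds its mean by $x$ with probability at most $Ce^{-cx^2/l^2}$, with absolute constants.

(a) Write $w=o+\mathcal I(\Pi A^{\mathsf T}b)$, where $o$ is an Ornstein--Uhlenbeck process. Gaussian tail bounds on unit time intervals give $|o|\le C\sqrt N$ and $|o|_\infty\le\eta'\sqrt N$ on $[0,N]$, except with probability $e^{-N/K}$. This proves the first bound.

For $j\ne i$, let $(w^c,b^c)$ be the solution with column $j$ of $A$ set to zero. It is independent of that column, and $w_j^c=o_j$. Its residual in Eq.~\eqref{eq:row} is at most $K|o_j|+|A_{\cdot j}\cdot b^c|$. By Eq.~\eqref{eq:contract},
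\[
|w_j(t)|\le K\eta'\sqrt N+Y(t),\qquad Y=\mathcal I|A_{\cdot j}\cdot b^c| .
\]
As a function of the signs in column $j$, $Y(t)$ is convex and $K$-Lipschitz, with mean at most $K$. Hence $Y(t)\le\eta'\sqrt N$ except with probability $e^{-N/K}$. Since $|\dot Y|\le K\sqrt N$, a union bound over $i$, $j$ and a time grid of mesh $1/N$ completes (a).

(b) Now let $A^c$ be $A$ with row $\mu$ deleted, and let $w^c$ be the corresponding solution. Condition on the other patterns and on the noise, with $\|A^c\|\le3$. Let $U(t,t')$ be the propagator generated by $-\Pi A^{c\mathsf T}\diag(\Lambda f'(A^cw^c))A^c\Pi$. It is a contraction and is independent of $\hat\xi=\Pi\xi^\mu/\sqrt N$. Let $Q$ be the centered cube of half-side $h=50/(\eta'\sqrt N)$, and put
\[
q(t,t')=A^cU(t,t')\hat\xi,\qquad Y(t)=\int_0^te^{-(t-t')}\dist\big(q(t,t'),Q\big)\,dt' .
\]
Each coordinate satisfies $\E q_\nu^4\le243/N^2$, so
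\[
\E\dist(q,Q)^2\le h^{-2}\sum_\nu\E q_\nu^4\le\eta'^2/4 .
\]
The function $Y(t)$ is convex and $3/\sqrt N$-Lipschitz in the signs, and $|\dot Y|\le K$. As before, $Y\le\eta'$ on $[0,N]$ except with probability $e^{-N/K}$.

For either value of the target $\xi_i^\mu$, the true path $w$ solves the cavity equation with the extra force $b_\mu(t)\hat\xi$. The linear response to this force is
\[
\ell(t)=\int_0^te^{-(t-t')}b_\mu(t')U(t,t')\hat\xi\,dt' .
\]
The vector $A^c\ell$ is within $2\Lambda\eta'$ of $2\Lambda Q$, so $|A^c\ell|_4\le2\Lambda\eta'+o(1)$. By Taylor's formula, the residual of $w^c+\ell$ in the forced equation is at most $K|A^c\ell|_4^2$. Equation~\eqref{eq:contract} gives $|w-w^c-\ell|\le K\eta'$. Thus $A^c(w-w^c)$ is within $K\eta'\le\eta/2$ of $2\Lambda Q$. Subtracting the results for the two targets and taking a union bound over $i,\mu$ proves (b).
\end{proof}

\emph{Step 3: sensitivity to the pattern bits.}

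\begin{lemma}\label{lem:influence}
For a suitable $\eta$, the following holds on $\Omega$. For all $S$, all $t\le N$, and all $u,v$ of norm at most $1$ with $u$ supported on $S$,
\[
\sum_e\big(u^{\mathsf T}\Delta_eZ(t)\,v\big)^2\le Km_S^2/N .
\]
\end{lemma}

\begin{proof}
We use Schur's bound, which follows from Cauchy--Schwarz. If $|M_{e\nu}|\le|X_{e\nu}||Y_{e\nu}|$ for all entries, then
\begin{equation}
\|M\|\le\max_e|X_{e\cdot}|\,\max_\nu|Y_{\cdot\nu}|\le\max_e|X_{e\cdot}|\,\|Y\| .
\label{eq:schur}
\end{equation}
We write $\mathbf 1_j$ for a coordinate vector, and $\|(x^e)_e\|$ for the norm of the matrix with rows $x^e$.

Fix a row $i$ and drop its index. Put $h=Aw$ and $\mathsf D=\diag(\Lambda f'(h))$. For every flip, the differences obey
\begin{equation}
\tfrac d{dt}\Delta_ew=-\Delta_ew+\Pi(A^{\mathsf T}\Delta_eb+\phi_1^e),\qquad\Delta_eb=-\mathsf DA\,\Delta_ew+\phi_2^e ,
\end{equation}
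with a forcing $\phi^e=(\phi_1^e,\phi_2^e)$ specified below. Solving this linear system gives
\begin{equation}
\Delta_ez(t)=\int\mathcal L(t,t')\,\phi^e(t')\,\varpi_t(dt') .
\label{eq:response}
\end{equation}
Here $\varpi_t$ is $e^{-(t-t')}dt'$ on $[0,t)$ plus a unit atom at $t$. The kernel $\mathcal L$ does not depend on $e$, has norm at most $K$, and annihilates the $i$th coordinate of $\phi_1$. Let $n^e=-\Lambda\Delta_ef(h)+\mathsf D\Delta_eh$ be the Taylor remainder, so that $|n_\nu^e|\le K(\Delta_eh_\nu)^2$.

\emph{Target flips.} Here $e=(\mu,i)$, $\phi_1^e=0$ and $\phi_2^e=n^e\pm2\Lambda\mathbf 1_\mu$. Let $\Gamma(t)$ have rows $\Delta_eh=A\Delta_ew$, indexed by $\mu$. By Eq.~\eqref{eq:contract}, each row has norm at most $K$. The diagonal entries of $(\phi_2^e)_e$ are therefore at most $K$. By Lemma~\ref{lem:deloc}(b), its off-diagonal entries are at most
\[
K|\Gamma_{\mu\nu}||q'_{\mu\nu}|+K|q''_{\mu\nu}||\Gamma_{\mu\nu}| .
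\]
Applying Eq.~\eqref{eq:schur} to each product, with the factors in the order written, gives $\|(\phi^e)_e\|\le K+K'\eta\|\Gamma\|$. Here and below, $K'$ is a constant of the same type as $K$ that does not depend on $\eta$. By Eq.~\eqref{eq:response}, $\max_t\|\Gamma\|\le K'\max_t\|(\phi^e)_e\|$. Taking $\eta$ small enough to absorb the last term, we obtain
\begin{equation}
\max_t\|(\phi^e)_{e\ \rm target}\|\le K .
\label{eq:target}
\end{equation}

\emph{Input flips.} Here $e=(\mu,j)$ with $j\ne i$, and $A_{\mu j}$ changes by $\zeta_e=\pm2/\sqrt N$. Then $\Delta_eh=A\Delta_ew+\zeta_e(w_j+\Delta_ew_j)\mathbf 1_\mu$, and $\phi^e=\varphi^e+\psi^e$ with
\[
\varphi^e=\zeta_e\big(b_\mu\mathbf 1_j,\ -\mathsf D_\mu w_j\mathbf 1_\mu\big),\qquad
\psi^e=\zeta_e\big(\Delta_eb_\mu\mathbf 1_j,\ -\mathsf D_\mu\Delta_ew_j\mathbf 1_\mu\big)+(0,n^e).
\]
Put $\omega_j=N^{-1/2}(1+|w_j|+\mathcal I|w_j|)$. By Lemma~\ref{lem:deloc}(a), $\omega_j\le\eta$ and $\sum_j\omega_j^2\le K'$. The residual of $w$ in the flipped equation is at most $K'(1+|w_j|)/\sqrt N$. Equation~\eqref{eq:contract} therefore gives
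\[
|\Delta_ew|+|\Delta_eh|+|\Delta_eb|\le K'\omega_j .
\]

Now let $\Gamma(t)$ have rows $\Delta_eh$, indexed by the input flips. A matrix with at most one nonzero entry per row has norm equal to its largest column norm. This shows that each of the following has norm at most $K'$: the matrix $(\varphi^e)_e$, the matrix $(\Delta_eh-A\Delta_ew)_e$, and the matrix formed by the first terms of the $\psi^e/\omega_j$. For the remaining term, apply Eq.~\eqref{eq:schur} to
\[
|n_\nu^e|/\omega_j\le K'\big(|\Gamma_{e\nu}|/\omega_j\big)|\Gamma_{e\nu}| .
\]
We obtain $\|(\psi^e/\omega_j)_e\|\le K'(1+\|\Gamma\|)$. Since $\omega_j\le\eta$, Eq.~\eqref{eq:response} gives $\max_t\|\Gamma\|\le K'+K'\eta\max_t\|\Gamma\|$. For small enough $\eta$ it follows that
\begin{equation}
\max_t\|(\psi^e/\omega_j)_{e\ \rm input}\|\le K .
\label{eq:input}
\end{equation}

\emph{Summation over rows.} Restore the index $i$ and put $v_i=\mathcal L_i(t,t')^{\mathsf T}v=(v_i^1,v_i^2)$, so that $|v_i|\le K$. By Eq.~\eqref{eq:response} and Minkowski's inequality, it suffices to prove, at each time $t'$, that
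\[
\sum_e\Big(\sum_iu_i\,\phi_i^e\cdot v_i\Big)^2\le Km_S^2 .
\]
There are three contributions.

Each $e$ is a target flip for exactly one row. By Eq.~\eqref{eq:target}, the target flips contribute at most $K\sum_iu_i^2\le K$.

The terms $\varphi_i^e$ give the array
\[
\zeta_e\sum_{i\in S}u_i\big(b_{i\mu}v^1_{ij}-w_{ij}\mathsf D_{i\mu}v^2_{i\mu}\big),
\]
indexed by $(\mu,j)$. The term $i=j$ may be included because $v_{ii}^1=w_{ii}=0$. Apart from $\zeta_e$, each of the two sums is the product of a block of $\sqrt NZ_S$ with a matrix of Frobenius norm at most $K$. The array thus has Frobenius norm at most $Km_S$.

Finally, every column of $Z_S$ has norm at most $m_S-1$, so $\sum_{i\in S}\omega_{ij}^2\le4m_S^2$ for every $j$. Cauchy--Schwarz and Eq.~\eqref{eq:input} give
\[
\sum_e\Big(\sum_{i\ne j}u_i\,\psi_i^e\cdot v_i\Big)^2\le4m_S^2\sum_iu_i^2\sum_{e:\,j\ne i}\Big(\frac{\psi_i^e\cdot v_i}{\omega_{ij}}\Big)^2\le Km_S^2 .\qedhere
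\]
\end{proof}

\emph{Step 4: concentration.} For a function $g$ of the patterns and the Brownian paths, define
\[
\mathcal V(g)=\sum_e(-\Delta_eg)_+^2+\operatorname{Lip}(g)^2 .
\]
Here $\operatorname{Lip}(g)$ is the Lipschitz constant, at fixed patterns, under shifts $B\to B+\beta$ measured by $\|\dot\beta\|_{L^2}$. The logarithmic Sobolev inequalities for the cube and for Wiener measure \cite{Gross,BLM} tensorize to
\[
\operatorname{Ent}(e^{\lambda g})\le\lambda^2\,\E[\mathcal V(g)e^{\lambda g}],\qquad\lambda\ge0 .
\]
Suppose that $0\le g\le1$, that $\mathcal V(g)\le KN^2$ always, and that $\mathcal V(g)\le K/N$ except with probability $e^{-N/K}$. For $\lambda\le N/(2K)$ the right side is then at most $(2K\lambda^2/N)\E e^{\lambda g}$. Herbst's argument \cite{BLM} gives $\log\E e^{\lambda(g-\E g)}\le2K\lambda^2/N$ in this range. With a larger $K$, it follows that
\begin{equation}
\Prob(g\ge\E g+x)\le e^{-Nx^2/K},\qquad0<x\le1 .
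\label{eq:conc}
\end{equation}

We apply this to truncations of functions $F$ that are maxima of $u^{\mathsf T}Z(t)v$ plus deterministic constants, over compact families of triples $(t,u,v)$ as in Lemma~\ref{lem:influence}. Equation~\eqref{eq:contract} gives $\operatorname{Lip}(F)\le K(1+\|A\|)/\sqrt N$. Evaluating each flip at the maximizing triple and using Lemma~\ref{lem:influence}, we get
\begin{equation}
\mathcal V(F)\le Km_S^2/N\quad\text{on }\Omega .
\label{eq:self}
\end{equation}
The crude bound $KN^2$ is automatic after truncation, since there are at most $2N^2$ bits and $\|A\|\le\sqrt{2N}$.

\emph{Step 5: the norm bounds itself.} Fix $S$, and let $M=\E m_S$. The function $g=\min\{m_S/(4M),1\}$ satisfies $(-\Delta_eg)_+\le(-\Delta_em_S)_+/m_S$. Hence $\mathcal V(g)\le K/N$ on $\Omega$. Since $\E g\le1/4$, Eq.~\eqref{eq:conc} gives
\begin{equation}
\Prob(m_S>2M)\le e^{-N/K} .
\label{eq:twoM}
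\end{equation}

Reversing the signs of $\xi_i^\mu$ for all $\mu$, and of row and column $i$ of $B$, preserves the law of the system. It reverses $b_i$ and row and column $i$ of $J$, and changes nothing else. Therefore $\E\,z_i\cdot z_j=0$ for $i\ne j$. For a fixed unit vector $u$ supported on $S$ and a fixed $t$, the variable $F=|Z(t)^{\mathsf T}u|$ thus satisfies
\[
\E F^2=N^{-1}\sum_iu_i^2\,\E|z_i|^2\le K_1^2,
\]
where $K_1\ge1$ is a constant of type $K$.

Suppose that $M\ge20K_1$. By Eqs.~\eqref{eq:self} and \eqref{eq:twoM}, Eq.~\eqref{eq:conc} applies to $\min\{F/M,1\}$ and gives
\[
\Prob(F\ge M/10)\le e^{-N/K_2},
\]
where $K_2$ is of type $K$ and depends on neither $S$ nor $M$. Choose $|S|=\lfloor N/(4K_2)\rfloor$. Take a union bound over a $\frac12$-net of at most $5^{|S|}$ vectors $u$ and over a time grid of mesh $N^{-2}$. With high probability $Z$ moves by less than $1$ in norm between grid points, because no Brownian coordinate moves by more than $N^{-3/4}$ there. Hence, with high probability,
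\[
m_S\le2+M/5 .
\]
Also $\E m_S^2$ is at most polynomial in $N$. Together with Eq.~\eqref{eq:twoM}, this gives $M\le2+M/5+o(1)M$, which contradicts $M\ge20$.

Thus $M<20K_1$. Covering all rows by at most $5K_2$ such sets gives $\E m_{\{1,\dots,N\}}\le K$, and in particular $\E\|J\|\le K$. By Eq.~\eqref{eq:twoM}, $m_{\{1,\dots,N\}}\le K$ except with probability $e^{-N/K}$. Outside an event of that probability, the right side of Eq.~\eqref{eq:self} is now at most $K/N$.

\emph{Step 6: conclusion.} The same symmetry gives $\E J_{ij}J_{i'j'}=0$ unless $\{i,j\}=\{i',j'\}$. For fixed unit vectors, therefore, $\E(u^{\mathsf T}Jv)^2\le2\E J_{12}^2\le K/N$. Apply Eq.~\eqref{eq:conc} to $\min\{(u^{\mathsf T}Jv)_+,1\}$. For fixed $x\in(0,1]$, uniformly in $u$ and $v$,
\[
\Prob(u^{\mathsf T}Jv\ge x)\le e^{-Nx^2/K}.
\]
The sets $S,T$ of size $\lfloor\delta N\rfloor$, together with $\frac14$-nets of their unit spheres, give at most $e^{7N\delta\log(e/\delta)}$ pairs $(u,v)$. The norm of a block is at most twice the maximum over its nets. Taking $x^2=8K\delta\log(e/\delta)$ proves (a) when $x\le1$. When $x>1$, (a) follows from $\|J\|\le K$.

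For (b), note that
\[
F_\mu=\max_{|u|\le1}\big(u^{\mathsf T}Z\,\mathbf 1_{N+\mu}-\theta|u|_1/\sqrt N\big)\in[0,2\Lambda].
\]
Apply Eq.~\eqref{eq:conc} to $F_\mu/(2\Lambda)$ and take a union bound over $\mu$. \qed

\subsection*{Appendix 3: Attraction and Repulsion as Functions of $D_s$, $D_n$ and $p$}

In this appendix we prove Theorem~\ref{thm}. Put $\Theta=\sqrt{D_n/D_*}$, so that $\Lambda\sigma=\Theta L$. Gaussian tail estimates give
\begin{equation}
V(0)=\sqrt{2/\pi}\,\Theta L,\qquad\frac{c\,\Theta L\,e^{-u^2/2}}{1+u^2}\le V(\sigma u)\le\Theta L\,e^{-u^2/2}\quad(u\ge0).
\label{eq:V}
\end{equation}
We take $k=4k_0+4$, and we assume throughout that $D_s$ is small.

\emph{Attraction.} Put $\kappa=\sigma\sqrt{\log\Theta}$, so that $\kappa^2=p_*^2L/2$. If $C_0$ is large, then $\kappa\ge\sigma\ge D_s$, and Eq.~\eqref{eq:V} gives $V(\kappa)\ge\Theta^{1/3}L$.

First, we bound the number of small stability factors. Write $s=s_i^\mu$, and let $\bar s$ be its mean under $\pi_i^\mu$. We have $\pi_i=e^{-V(s)}\pi_i^\mu/\mathcal Z$ for a normalizing constant $\mathcal Z$. Suppose that $\mathcal G$ holds, $i$ is regular, and $|\bar s|\le N^{1/5}$. Proposition~\ref{prop:cavity} with $T=\emptyset$ gives
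\[
\mathcal Z\ge e^{-V(1)}\pi_i^\mu(1\le s\le2)\ge c\,e^{-C\bar s^2},
\qquad\text{so}\qquad
\pi_i(s<\kappa)\le Ce^{C\bar s^2-V(\kappa)} .
\]
The vector $\bar w_i^\mu$ is independent of $\xi^\mu$. By Hoeffding's inequality,
\[
\Prob\big(|\bar s|>x,\ |\bar w_i^\mu|^2\le CN\big)\le2e^{-cx^2}.
\]
Taking $x^2$ to be a small multiple of $V(\kappa)$, we find
\[
\Prob(s<\kappa)\le Ce^{-c\Theta^{1/3}L}+o(1).
\]

Apply Proposition~\ref{prop:blocks}(b) with $\theta=|V'(\kappa)|$. If $C_0$ is large, then $\E F_\mu^2\le4\Lambda^2\Prob(s<\kappa)\le r^2/16$. With high probability, therefore, $F_\mu\le r/2$ for all $\mu$. Put $u=\sqrt{\log\Theta}\ge1$. For $s<\kappa/2$, since $\Theta\le\Lambda$,
\[
|V'(s)|-\theta\ge2\Lambda\,\Prob(u/2<\mathsf g<u)\ge\Lambda\,\Theta^{-1/2}/3\ge1 .
\]
Hence each pattern has at most $r^2N/4$ stability factors below $\kappa/2$.

The perturbation $\Delta J$ lowers a stability factor by more than $\kappa/4$ with probability at most $e^{-L/(64c_0^2)}$, independently over $i$. For small $c_0$ this is below $r^2/8$. By Hoeffding's inequality, with high probability, every pattern has stability factors of at least $\kappa/4$ under $\tilde J=J+\Delta J$ outside an exceptional set of at most $r^2N/2$ neurons.

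Next, we control the propagation of errors. We have $K_0\le D_s^{-2k_0}$. The Gaussian matrix $\Delta J$ obeys the block bound of Proposition~\ref{prop:blocks}(a) with an absolute constant, by the same net argument. By the choice of $k$, with high probability,
\[
\|\tilde J_{S,T}\|\le\kappa/16\qquad\text{for all }|S|,|T|\le rN .
\]
Let $x$ differ from $\xi^\mu$ on $T$, with $|T|\le rN$. Write $\xi_T^\mu$ for the restriction of $\xi^\mu$ to $T$, so that $x=\xi^\mu-2\xi^\mu_T$. A nonexceptional neuron $i$ can be wrong after the update only if $|(\tilde J\xi_T^\mu)_i|\ge\kappa/8$. Any set $S$ of at most $rN$ such neurons satisfies
\[
\frac\kappa8\sqrt{|S|}\le\frac\kappa{16}\sqrt{|T|},
\]
that is, $|S|\le|T|/4$. There are thus at most $|T|/4$ such neurons altogether. This proves Eq.~\eqref{eq:attract}.

\emph{Repulsion.} Fix $\mu$ and write $\xi=\xi^\mu$. Let $\bar W$ be the matrix with rows $\bar w_i^\mu$. It is independent of $\xi$, and the cavity means of the stability factors are $\bar s_i=\xi_i(\bar W\xi)_i/\sqrt N$.

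First, we show that most $\bar s_i$ are bounded. With high probability, all but $o(N)$ rows are regular. Integration by parts shows that on $\mathcal G$ every row has $|\bar w_i^\mu|\le6\Lambda\sqrt P$. Hence $\|\bar W\|_F^2\le CN^2$ with high probability. Moreover, $\|\bar W\|/N\to0$ in probability. For $\sigma>0$ this follows from Proposition~\ref{prop:blocks}(a) for $P-1$ patterns and Jensen's inequality. For $\sigma=0$, compare with an arbitrarily small $\sigma'>0$. The two potentials differ by an amount in $[0,\Lambda\sigma']$, so by (F1) the two matrices differ by at most $2N\sqrt{\Lambda\sigma'}$ in norm.

Given the other patterns, $\sum_i\bar s_i^2$ has mean $\|\bar W\|_F^2/N$ and variance at most $2\|\bar W\|^2\|\bar W\|_F^2/N^2$, which is $o(N^2)$ in probability. Thus, with high probability, $|\bar s_i|\le C$ for at least $0.9N$ rows.

For a fixed $T$, condition also on $\xi_T$. The events $\{\xi_i\,\bar w_i^\mu\cdot\xi_T\ge0\}$, for $i\notin T$, are then independent, and each has probability at least $1/2$. If $\rho$ is small, Hoeffding's inequality and a union bound show that at least $0.4N$ of them occur, simultaneously for all $|T|\le\rho N$. Call $i\notin T$ \emph{exposed} if it is regular, $|\bar s_i|\le C$, and $\xi_i\,\bar w_i^\mu\cdot\xi_T\ge0$. With high probability, $\mathcal G$ holds and every such $T$ has at least $N/4$ exposed rows. From now on we condition on patterns with these properties.

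Second, we bound from below the probability $q$ that an exposed row errs. Let $x=\xi-2\xi_T$ and $\delta=|T|/N\le\rho$, and put
\[
\ell^2=4\delta+p^2(1-1/N).
\]
For an exposed row,
\[
\xi_i(\tilde Jx)_i\le s-\ell U,\qquad\text{where}\quad\ell U=\frac{2\xi_i(w_i-\bar w_i^\mu)\cdot\xi_T}{\sqrt N}-\xi_i(\Delta Jx)_i .
\]
If $\ell=0$, let $U$ be an independent standard Gaussian variable. Otherwise $U$ is a linear combination, with a unit vector of coefficients, of the centered coordinate of $w_i$ along $\xi_T$ and an independent standard Gaussian variable; only the latter appears if $T=\emptyset$. The factor $s$ involves the other coordinate of $E_T$ with a coefficient of modulus $\sqrt{1-\delta-1/N}$. By Proposition~\ref{prop:cavity}, the pair $(s,U)$ therefore has cavity density at least $c\,e^{-CU^2}$ for $|s|\le4$ and $|U|\le N^{1/5}$.

Since $V\ge0$, we have $\pi_i\ge e^{-V(s)}\pi_i^\mu$. The row errs whenever $s<\ell U$. Integrating over $s\in(-D_s,0)$ and $U\in(0,1)$ gives
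\begin{equation}
q\ge c\,D_s\,e^{-V(0)} .
\label{eq:q0}
\end{equation}
Integrating instead over $s\in(\ell u,\ell(u+1))$ and $U\in(u+1,u+2)$ gives
\begin{equation}
q\ge c\,\ell\,e^{-V(\ell u)-Cu^2}\qquad(0\le u\le L,\ \ell u\le2).
\label{eq:q1}
\end{equation}

Put $\delta'=\max\{\delta,D_s^2\}$, and note that $\log(e/\delta')\le3L$. We claim that
\begin{equation}
q\ge100\,\delta'\log(e/\delta').
\label{eq:goal}
\end{equation}
Under the first hypothesis of (ii), Eq.~\eqref{eq:V} gives $V(0)\le(1-\varepsilon')L$ with $\varepsilon'=1-\sqrt{1-2\varepsilon/\pi}>0$. If also $\delta\le D_s^2$, then Eq.~\eqref{eq:q0} gives $q\ge cD_s^{2-\varepsilon'}$, which proves the claim. In all remaining cases $\ell^2\ge\delta'$; under the second hypothesis this is because $\ell\ge p/2\ge p_*\ge D_s$. Put $\kappa_+=\sigma\sqrt{2L}$, so that $V(\kappa_+)\le1$. There are three cases.

(1) Suppose that $\ell\ge\kappa_+$. Taking $u=1$ in Eq.~\eqref{eq:q1} gives $q\ge c\sqrt{\delta'}$. This implies Eq.~\eqref{eq:goal} once $\rho$ is small in terms of $\alpha$.

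(2) Suppose that $\ell<\kappa_+$ and the first hypothesis holds. Then $\kappa_+\le2D_sL^{3/2}$. Taking $u=0$ and using $\ell\ge\ell^2/\kappa_+$ gives
\[
q\ge c\,\ell D_s^{1-\varepsilon'}\ge c\,\delta'D_s^{-\varepsilon'}L^{-3/2}.
\]

(3) Suppose that $\ell<\kappa_+$ and the second hypothesis holds. Choose $u$ with $\ell u=\sigma\sqrt{2\log(8\Theta/a)}$. Equation~\eqref{eq:V} gives $V(\ell u)\le aL/8$. Since $\ell\ge C_0p_*/2$,
\[
u^2\le\frac{4L}{C_0^2}\,\frac{\log(8\Theta/a)}{\log\Theta}.
\]
Because $\Theta\ge\sqrt2$, we have $Cu^2\le aL/8$ when $C_0$ is large in terms of $\alpha$ and $a$. Using $\kappa_+\le D_s^{a/2}\sqrt{2L}$, we get
\[
q\ge c\,\ell D_s^{a/4}\ge c\,\delta'D_s^{-a/4}L^{-1/2}.
\]

In cases (2) and (3) the bound exceeds $300L\delta'$ for small $D_s$. This proves Eq.~\eqref{eq:goal}.

Finally, the rows of $\tilde J$ are independent given the patterns. By Chernoff's bound, the exposed rows make fewer than $2\delta'N$ errors with probability at most $e^{-3N\delta'\log(e/\delta')}$. There are at most $e^{N\delta'\log(e/\delta')}$ sets $T$ of size $\delta N$. Summing over sizes, Eq.~\eqref{eq:repel} fails for some $x$ with probability at most $(N+1)e^{-2ND_s^2}$. \qed

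\emph{Loads above two.} For completeness we recall the counting argument of Cover \cite{Cover}. Given its inputs, a threshold neuron without self-coupling can produce at most $\sum_{j\le N}\binom Pj$ output strings on the $P$ patterns. For $\alpha>2$ this is at most $2^{(1-c)P}$. The target string is uniform and independent of the inputs. Outside an exponentially unlikely event, it therefore differs from every available string in a fixed positive fraction of places. Thus, for $\alpha>2$ and small $r$, with high probability no zero-diagonal matrix satisfies Eq.~\eqref{eq:attract} even at the points $x=\xi^\mu$.

\end{document}
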